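# A SHORT PROOF OF THE HALL–MAITI THEOREMS ON MEAN-SQUARED PREDICTION ERROR IN NESTED-ERROR REGRESSION

Claude

*Autonomous unpublished manuscript*

Small-area means are often predicted from a nested-error regression model whose two error distributions are unknown. Hall and Maiti showed that a double bootstrap matching second and fourth moments estimates the mean-squared prediction error with bias $O(n^{-2})$, where $n$ is the number of clusters. We give a short, self-contained proof of their expansions and of their bootstrap theorem. It rests on one counting bound for polynomials in independent variables and one Taylor expansion in the variance components. The original rates are obtained unless the random effect vanishes or one of the errors has a symmetric two-point distribution. We show that the theorems as printed cannot be extended to either of these cases, and we prove the appropriate weaker rate in the second.

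**1. Introduction.** The empirical best linear unbiased predictor of a small-area mean can be computed without knowing the error distributions. Its mean-squared error is harder to assess, because the estimated variance components enter nonlinearly and are dependent on the data that they weight. Hall and Maiti [5] gave two theorems on this problem. The first expands the mean-squared error, and the mean of its naive estimator, with remainder $O(n^{-2})$ and with coefficients involving only second and fourth moments. The second says that a moment-matching double bootstrap reproduces the resulting bias correction.

In this paper we prove both theorems by an argument with three steps. First, once the variance ratio is fixed, the prediction error and the residual moments are polynomials in the errors. A single lemma gives the effect of substituting the estimated ratio into any such polynomial, and the regression estimators need no expansion of their own. Second, the two main expansions concern quadratic forms, and covariances of quadratic forms involve only second and fourth moments. There are therefore no third-moment terms to compute and cancel. Third, all bounds are uniform in the error distributions, so the bootstrap theorem follows by applying them to the resampling distributions.

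Taylor expansion in the variance components goes back to Kackar and Harville [8] and Prasad and Rao [11], and was treated rigorously for normal models by Das, Jiang and Rao [2]. Nonnormal models were studied by Lahiri and Rao [10], Sugasawa and Kubokawa [13] and Chen, Lahiri and Rao [1]. The usual method splits the mean-squared error into a leading term, an estimation term and a cross term, and evaluates these separately with remainder $o(n^{-1})$. We instead expand the squared error as a whole. The published paper [5] refers to a longer version for its proofs. We have not been able to consult that version, and so make no line-by-line comparison with it. We know of no other proof of the two theorems.

Our counting bound is an elementary form of the dependency-graph argument of Janson [7]; for the use of spanning trees in that setting, see Féray, Méliot and Nikeghbali [3]. The view of bootstrap iteration as repetition of a single operation is also known; see Hall and Martin [6] and Koltchinskii and Zhilova [9]. No result from any of these papers is assumed below.

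## 2. Methodology.

2.1. *Model.* The data satisfy

$$Y_{ij}=\mu+X_{ij}'\beta+\epsilon_{ij},\qquad \epsilon_{ij}=U_i+s_{ij}V_{ij},\qquad 1\le i\le n,\ 1\le j\le n_i. \tag{2.1}$$

The $r$-vectors $X_{ij}$ and the positive scalars $s_{ij}$ are known, and all expectations are conditional on them. The $U_i$ and $V_{ij}$ are mutually independent copies of centered variables $U$ and $V$, with variances $\sigma_U^2,\sigma_V^2$ and fourth moments $\gamma_U,\gamma_V$. The target is $\Theta_i=\mu+\underline X_i'\beta+U_i$, where $\underline X_i=n_i^{-1}\sum_jX_{ij}$.

Put $N=\sum_in_i$ and $a_i=\sum_js_{ij}^{-2}$. A bar denotes a weighted cluster mean, as in $\bar Y_i=a_i^{-1}\sum_js_{ij}^{-2}Y_{ij}$. Write

$$\theta=(\sigma_U^2,\sigma_V^2),\qquad \xi=(\sigma_U^2,\sigma_V^2,\gamma_U,\gamma_V),\qquad \Lambda(z_1,z_2)=\frac{z_2}{z_1+z_2},\qquad \lambda=\Lambda(\theta).$$

2.2. *Formulae for predictors.* For $0\le t\le1$ define

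$$v_i(t)=\frac1{1-t+t/a_i},\qquad \rho_i(t)=(1-t)v_i(t),\qquad \bar X(t)=\frac{\sum_iv_i(t)\bar X_i}{\sum_iv_i(t)}.$$

If $\mathbf W_i$ is the covariance matrix of cluster $i$, the familiar within-and-between decomposition (compare [4]) reads

$$\sigma_V^2\,y'\mathbf W_i^{-1}y=\sum_js_{ij}^{-2}(y_j-\bar y)^2+\lambda v_i(\lambda)\bar y^2 .$$

The generalized least-squares estimators are therefore the values at $t=\lambda$ of

$$\begin{aligned}\tilde\beta(t)&=\mathbf H(t)^{-1}\Big\{\sum_{i,j}s_{ij}^{-2}(X_{ij}-\bar X_i)Y_{ij}+t\sum_iv_i(\bar X_i-\bar X)\bar Y_i\Big\},\\ \tilde\mu(t)&=\frac{\sum_iv_i\bar Y_i}{\sum_iv_i}-\bar X'\tilde\beta(t),\end{aligned}\tag{2.2}$$

where $v_i$ and $\bar X$ are evaluated at $t$, and

$$\mathbf H(t)=\sum_{i,j}s_{ij}^{-2}(X_{ij}-\bar X_i)(X_{ij}-\bar X_i)'+t\sum_iv_i(\bar X_i-\bar X)(\bar X_i-\bar X)'.$$

The corresponding residuals are $e_{ij}(t)=Y_{ij}-\tilde\mu(t)-X_{ij}'\tilde\beta(t)$, and the prediction error is

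$$L_i(t)=\tilde\mu(t)+\underline X_i'\tilde\beta(t)+\rho_i(t)\bar e_i(t)-\Theta_i .$$

Neither depends on $\mu$ or $\beta$. The empirical predictor uses $t=\hat\lambda=\Lambda(\hat\theta)$, with $\hat\theta$ defined next, so its mean-squared error is

$$\mathrm{MSE}_i=E\{L_i(\hat\lambda)^2\}. \tag{2.3}$$

2.3. *Estimating the variances.* Following [5] and [12], put

$$\mathrm{SSE}_1=\sum_{i,j}s_{ij}^{-2}\{e_{ij}(0)-\bar e_i(0)\}^2,\qquad \mathrm{SSE}_2=\sum_{i,j}s_{ij}^{-2}e_{ij}(1)^2 .$$

Let $u_k\in\mathbb R^N$ have entries $s_{kj}^{-1}$ in cluster $k$ and zeros elsewhere. Let $\Pi$ be the orthogonal projection onto the column space $S$ of the matrix with rows $s_{ij}^{-1}(1,X_{ij}')$. Then $\mathrm{SSE}_2$ is the squared distance of the vector $(\epsilon_{ij}/s_{ij})=\sum_kU_ku_k+(V_{ij})$ from $S$, and $\mathrm{SSE}_1$ is its squared distance from $S+\operatorname{span}(u_1,\dots,u_n)$. When $\mathbf H(0)$ is nonsingular these spaces have dimensions $r+1$ and $n+r$. Hence, with $K=\sum_k|u_k-\Pi u_k|^2$,

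$$E(\mathrm{SSE}_1)=(N-n-r)\sigma_V^2,\qquad E(\mathrm{SSE}_2)=K\sigma_U^2+(N-r-1)\sigma_V^2 .$$

An unbiased estimator $\tilde\theta=(\tilde\theta_1,\tilde\theta_2)$ of $\theta$ is thus given by

$$\tilde\theta_2=\frac{\mathrm{SSE}_1}{N-n-r},\qquad \tilde\theta_1=\frac{\mathrm{SSE}_2-(N-r-1)\tilde\theta_2}{K}. \tag{2.4}$$

The estimator $\hat\theta=(\hat\sigma_U^2,\hat\sigma_V^2)$ is its truncated version, with the ridge constants $B_1>0$ and $B_2\ge2$ of [5]:

$$\hat\sigma_V^2=\frac{\max(\mathrm{SSE}_1,B_1n^{-B_2})}{N-n-r},\qquad \hat\sigma_U^2=\max\Big\{\frac{\mathrm{SSE}_2-(N-r-1)\hat\sigma_V^2}{K},\,0\Big\}. \tag{2.5}$$

2.4. *Estimating the fourth moments.* Let $\langle\cdot\rangle_1$ denote the average over all $(i,j)$, and $\langle\cdot\rangle_2$ the average over all $(i,j,k)$ with $j\ne k$. Define

$$A_U(t)=\langle e_{ij}(t)^4\rangle_1,\qquad A_V(t)=\langle\{e_{ij}(t)-e_{ik}(t)\}^4\rangle_2 .$$

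With errors in place of residuals, these averages would have means

$$b_U=\gamma_U+6\langle s_{ij}^2\rangle_1\sigma_U^2\sigma_V^2+\langle s_{ij}^4\rangle_1\gamma_V,\qquad b_V=2\langle s_{ij}^4\rangle_2\gamma_V+6\langle s_{ij}^2s_{ik}^2\rangle_2\sigma_V^4 .$$

Solving and truncating gives

$$\begin{aligned}\hat\gamma_V&=\max\Big\{\frac{A_V(\hat\lambda)-6\langle s_{ij}^2s_{ik}^2\rangle_2\hat\sigma_V^4}{2\langle s_{ij}^4\rangle_2},\ \hat\sigma_V^4\Big\},\\ \hat\gamma_U&=\max\big\{A_U(\hat\lambda)-6\langle s_{ij}^2\rangle_1\hat\sigma_U^2\hat\sigma_V^2-\langle s_{ij}^4\rangle_1\hat\gamma_V,\ \hat\sigma_U^4\big\}.\end{aligned}\tag{2.6}$$

Put $\hat\xi=(\hat\sigma_U^2,\hat\sigma_V^2,\hat\gamma_U,\hat\gamma_V)$.

These are the estimators of [5] after three corrections. Each is needed for a moment identity stated there, and without it the estimator concerned is in general inconsistent.

- In the notation of [5], the within-cluster error should be $V_{ij}-s_{ij}^{-1}\bar V_i$, so that $\mathbf T_i$ has entries $\delta_{jk}-(a_is_{ij}s_{ik})^{-1}$. This is needed for their (2.6).
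- The regression defining $\mathrm{SSE}_2$ should include the intercept. This is needed for their (2.9).
- Their constant $a_4$ should be $\langle s_{ij}^4\rangle_2$ rather than $\langle s_{ij}^4\rangle_1$. This is needed for their formula for $w_4(1,-1)$.

The first and third corrections have no effect when $s_{ij}\equiv1$.

2.5. *Bootstrap estimators.* For $z_2>0$ and $z_4\ge z_2^2$, let $D(z_2,z_4)$ place mass $z_2^2/(2z_4)$ at each of $\pm(z_4/z_2)^{1/2}$, and the remaining mass at zero. Its second and fourth moments are $z_2$ and $z_4$. Let $D(0,z_4)$ be the point mass at zero.

A resample is generated from (2.1) using the fitted regression coefficients, with $U\sim D(\hat\sigma_U^2,\hat\gamma_U)$ and $V\sim D(\hat\sigma_V^2,\hat\gamma_V)$. The estimator $\widehat{\mathrm{MSE}}_i$ is the value of (2.3) under this fitted model. If $\widehat{\mathrm{MSE}}{}_i^*$ is the same statistic computed from a resample, the double-bootstrap estimator of bias is

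$$\widehat{\mathrm{bias}}_i=E(\widehat{\mathrm{MSE}}{}_i^*\mid\text{data})-\widehat{\mathrm{MSE}}_i .$$

## 3. Theoretical properties.

3.1. *Expansions of mean-squared error.* We assume that:

> **(3.1)** (a) each $n_i\ge2$, and $\sup_in_i<\infty$; (b) the $s_{ij}$ are bounded away from zero and infinity; (c) the $X_{ij}$ are realizations of independent copies of a bounded random vector $X$ with nonsingular covariance matrix; (d) $U$ and $V$ have finite moments of all orders and positive variances.

In [5], $X$ is taken to be continuous in order to secure full rank, and (c) is all that we need for that purpose. The eigenvalue condition (4.1)(e) of [5] is not needed. That paper also allows $\sigma_U=0$, but we show in Section 4.5 that (3.3) below is then false for every design and every distribution of $V$.

Call the errors *regular* if $\gamma_U>\sigma_U^4$ and $\gamma_V>\sigma_V^4$. This says only that neither has a symmetric two-point distribution. Put $\omega_n=n^{-1}$ for regular errors and $\omega_n=n^{-1/2}$ otherwise. Suppressing dependence on $i$, define

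$$\psi_0(\theta)=\frac{\sigma_U^2a_i^{-1}\sigma_V^2}{\sigma_U^2+a_i^{-1}\sigma_V^2}=a_i^{-1}\rho_i(\lambda)\sigma_V^2 ,$$

and let $\Xi=\{\zeta\in\mathbb R^4:\zeta_1\ge0,\ \zeta_2>0\}$.

THEOREM 1. *Assume (3.1). For almost every realization of the design there are functions $\psi_1,\psi_2$ on $\Xi$, depending only on $i$, $n$, the design and the weights $s_{ij}$, such that, uniformly in $1\le i\le n$,*

$$\mathrm{MSE}_i=\psi_0(\theta)+n^{-1}\psi_1(\xi)+O(n^{-2}), \tag{3.2}$$

$$E\{\psi_0(\hat\theta)\}=\psi_0(\theta)+n^{-1}\psi_2(\xi)+O(n^{-2}), \tag{3.3}$$

$$E\{\psi_k(\hat\xi)\}=\psi_k(\xi)+O(\omega_n),\qquad k=1,2. \tag{3.4}$$

*The functions are infinitely differentiable, and affine in their last two arguments. They and their derivatives of the first two orders are bounded on compact subsets of $\Xi$, uniformly in $i$ and large $n$.*

3.2. *Theory for the bootstrap.* The analytical counterparts of the bootstrap estimators are

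$$\widetilde{\mathrm{MSE}}_i=\psi_0(\hat\theta)+n^{-1}\psi_1(\hat\xi),\qquad \widetilde{\mathrm{bias}}_i=n^{-1}\psi_2(\hat\xi).$$

THEOREM 2. *Assume (3.1). For almost every realization of the design,*

$$E\max_i|\widehat{\mathrm{MSE}}_i-\widetilde{\mathrm{MSE}}_i|=O(n^{-2}), \tag{3.5}$$

$$E\max_i|\widehat{\mathrm{bias}}_i-\widetilde{\mathrm{bias}}_i|=O(n^{-1}\omega_n). \tag{3.6}$$

*Consequently $\widehat{\mathrm{MSE}}_i-\widehat{\mathrm{bias}}_i$ and $\widetilde{\mathrm{MSE}}_i-\widetilde{\mathrm{bias}}_i$ both have expectation $\mathrm{MSE}_i+O(n^{-1}\omega_n)$, uniformly in $i$.*

For regular errors these statements contain Theorems 1 and 2 of [5]. In particular, (3.5) and (3.6) imply the bounds in probability and in expectation given there. For errors that are not regular, [5] asserts the same rates as in the regular case. Section 4.5 gives an example in which no choice of $\psi_1$ achieves them.

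## 4. Technical arguments.

For any vector $w$, condition (3.1)(b) gives $w'\mathbf H(0)w\ge c\sum_i\{w'(X_{i1}-X_{i2})\}^2$. Apply the strong law to the matrices $(X_{i1}-X_{i2})(X_{i1}-X_{i2})'$. For almost every design and all large $n$, we obtain

$$\mathbf H(t)\ge\mathbf H(0)\ge cn\mathbf I,\qquad 0\le t\le1. \tag{4.1}$$

Fix such a design. The $u_k$ are orthogonal with $|u_k|^2=a_k$, so $\sum_k|\Pi u_k|^2\le(r+1)\max_ka_k$. Thus $K=\sum_ka_k+O(1)\ge cn$.

Constants, whether written $C$, $c$ or $\delta$ or implied by $O$, never depend on $i$ or $n$. They, and the threshold for "large $n$," depend on the error distributions only through upper bounds for the moments and a positive lower bound for the variances. Statements with $\omega_n=n^{-1/2}$ will be proved with this uniformity for all errors, regular or not. For statements with $\omega_n=n^{-1}$, dependence on a positive lower bound for $\gamma_U-\sigma_U^4$ and $\gamma_V-\sigma_V^4$ is also allowed.

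4.1. *Polynomials in the errors.* List the $U_i$ and $V_{ij}$ as $\eta_1,\dots,\eta_{n+N}$. Consider polynomials $P(t)=\sum_\alpha c_\alpha(t)\eta^\alpha$ of degree at most four, whose coefficients are nonrandom smooth functions on $[0,1]$, possibly constant. Put

$$\|c\|=\sum_{l=0}^4\frac{\sup_t|c^{(l)}(t)|}{l!},\qquad \|P\|=\sum_\alpha\|c_\alpha\|,\qquad P^\sharp=\sum_\alpha\|c_\alpha\|\,|\eta^\alpha| .$$

By Leibniz's rule both norms are submultiplicative. Call $P$ *summable* if $\|P\|\le C$. Call it *diffuse* if, in addition, $\|\partial P/\partial\eta_m\|\le C/n$ for every $m$. The latter condition means that the coefficients of the monomials containing any given variable have total norm $O(n^{-1})$.

If $P$ is summable then each moment of $P^\sharp$ is bounded, by Minkowski's inequality. If it is also a quadratic form, then

$$E\sup_t|P(t)|\le E(P^\sharp)\le\|P\|\,(\sigma_U^2+\sigma_V^2) \tag{4.2}$$

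for arbitrary error distributions.

LEMMA 1. *Let $P_1$ be summable and $P_2,\dots,P_m$ diffuse, all with constant coefficients. For fixed $m$,*

$$E\prod_{k=1}^m(P_k-EP_k)=O(n^{-\lceil m/2\rceil}).$$

PROOF. The left-hand side equals

$$\sum_{\alpha_1,\dots,\alpha_m}c_{1\alpha_1}\cdots c_{m\alpha_m}\,E\prod_k(\eta^{\alpha_k}-E\eta^{\alpha_k}),$$

and the expectations here are bounded. For a given term, join $k$ to $l$ if the monomials $\eta^{\alpha_k}$ and $\eta^{\alpha_l}$ share a variable. If some vertex is isolated, the term vanishes by independence. Otherwise the graph has at most $\lfloor m/2\rfloor$ components. It then contains a rooted spanning forest in which 1 is a root and at least $\lceil m/2\rceil$ vertices are not roots.

Fix such a forest, and sum $\prod_k|c_{k\alpha_k}|$ over the terms whose graphs contain it, working from the leaves to the roots. The monomial at a nonroot must contain one of the at most four variables of its parent, so its sum is at most $C/n$. The sum at a root is at most $C$. The number of forests depends only on $m$. $\square$

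LEMMA 2. *The differences $d_{ij}=\epsilon_{ij}-e_{ij}$ are diffuse linear forms, and $\tilde\theta_1,\tilde\theta_2$ are diffuse quadratic forms. The polynomials $A_U,A_V$ are diffuse, with $EA_U(\lambda)=b_U+O(n^{-1})$ and $EA_V(\lambda)=b_V+O(n^{-1})$.*

PROOF. The $v_i(t)$ are bounded away from zero and infinity. By (4.1) and the rule for differentiating an inverse, the functions $v_i$ and $n/\sum_iv_i$, and the entries of $\bar X$, $\mathbf H/n$ and $n\mathbf H^{-1}$, all have bounded norm. So the coefficient of each $Y_{ij}$ in (2.2) has norm $O(n^{-1})$. Each $\eta_m$ enters boundedly many $Y_{ij}$. Hence $\tilde\mu-\mu$, the components of $\tilde\beta-\beta$, and $d_{ij}=\tilde\mu-\mu+X_{ij}'(\tilde\beta-\beta)$ are diffuse linear forms.

Each of $\mathrm{SSE}_1/n$, $\mathrm{SSE}_2/n$, $A_U$ and $A_V$ can be written as

$$n^{-1}\sum_\nu w_\nu(\ell_\nu-d_\nu)^p,\qquad p=2\text{ or }4. \tag{4.3}$$

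Here there are boundedly many indices $\nu$ for each cluster, the $w_\nu$ are bounded constants, $\ell_\nu$ is a summable linear form in the variables of that cluster, and $d_\nu$ is a diffuse linear form. Such a polynomial is summable. It is diffuse by the chain rule, since $\sum_\nu\|\partial(\ell_\nu-d_\nu)/\partial\eta_m\|\le C$. The claim for $\tilde\theta$ follows from (2.4).

Finally, $(\ell_\nu-d_\nu)^4-\ell_\nu^4=P_\nu d_\nu$ with $P_\nu$ summable. At $t=\lambda$, Lemma 1 gives $E(P_\nu d_\nu)=\operatorname{cov}(P_\nu,d_\nu)=O(n^{-1})$. $\square$

4.2. *Substituting the estimated ratio.* For $a,b,c\in\{1,2\}$, let $P_a$, $P_{ab}$ and $P_{abc}$ denote the partial derivatives of $z\mapsto P\{\Lambda(z)\}$ at $z=\theta$, with the errors held fixed. Define

$$\Psi_P=n\sum_a\operatorname{cov}(P_a,\tilde\theta_a)+\frac n2\sum_{a,b}E(P_{ab})\operatorname{cov}(\tilde\theta_a,\tilde\theta_b). \tag{4.4}$$

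LEMMA 3. *If $P$ is summable, then $\Psi_P=O(1)$ and*

$$EP(\hat\lambda)=EP(\lambda)+n^{-1}\Psi_P+O(n^{-2}).$$

*Moreover, $E|P(\hat\lambda)-P(\lambda)|^p=O(n^{-p/2})$ for each $p\ge1$.*

PROOF. The derivatives $P_a,P_{ab},P_{abc}$ are summable. Put $Q=\tilde\theta-\theta$, so that $EQ=0$. Lemmas 1 and 2 give $\Psi_P=O(1)$ and $E|Q|^p=O(n^{-p/2})$. We claim that, at every sample point,

$$\Big|P(\hat\lambda)-P(\lambda)-\sum P_aQ_a-\tfrac12\sum P_{ab}Q_aQ_b-\tfrac16\sum P_{abc}Q_aQ_bQ_c\Big|\le CP^\sharp|Q|^4. \tag{4.5}$$

If $|Q|\le\frac12\min(\sigma_U^2,\sigma_V^2)$ and $n$ is large, then $\hat\theta=\tilde\theta$ and (4.5) is Taylor's theorem. Otherwise, since $\hat\lambda\in[0,1]$, the left-hand side is at most $CP^\sharp(1+|Q|^3)$. This suffices because $|Q|$ is bounded below. The same two cases give $|P(\hat\lambda)-P(\lambda)|\le CP^\sharp|Q|$, which proves the last assertion.

The right-hand side of (4.5) has mean $O(n^{-2})$, by the Cauchy–Schwarz inequality. On the left, write each derivative as its mean plus a centered polynomial. Using $EQ=0$, and Lemma 1 with $m=3$ and $m=4$, we find

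$$\begin{aligned}E(P_aQ_a)&=\operatorname{cov}(P_a,\tilde\theta_a),\\ E(P_{ab}Q_aQ_b)&=E(P_{ab})\operatorname{cov}(\tilde\theta_a,\tilde\theta_b)+O(n^{-2}),\\ E(P_{abc}Q_aQ_bQ_c)&=O(n^{-2}).\qquad\square\end{aligned}$$

4.3. *Proof of Theorem 1.*

*Step 1: Quadratic forms.* Distinct monomials of degree two in independent centered variables are uncorrelated. For quadratic forms, therefore,

$$\operatorname{cov}\Big(\sum c_\alpha\eta^\alpha,\sum q_\alpha\eta^\alpha\Big)=\sum c_\alpha q_\alpha\operatorname{var}(\eta^\alpha), \tag{4.6}$$

and each variance is one of $\gamma_U-\sigma_U^4$, $\gamma_V-\sigma_V^4$, $\sigma_U^4$, $\sigma_U^2\sigma_V^2$ and $\sigma_V^4$. So when $P$ is a summable quadratic form, (4.4) and (4.6) express $\Psi_P$ as a smooth function of $\xi$ alone, affine in $(\gamma_U,\gamma_V)$. The same formula defines $\Psi_P(\zeta)$ for all $\zeta\in\Xi$.

The factor $n$ in (4.4) is absorbed, because each coefficient of $\tilde\theta_a$ is $O(n^{-1})$. Formula (4.4) uses two derivatives of the coefficients of $P$, while $\|P\|$ controls four. Hence $\Psi_P$ and its derivatives of the first two orders are uniformly bounded on compact sets. Since the derivatives of $\Lambda$ of order $l$ are $O\{(\zeta_1+\zeta_2)^{-l}\}$, we also have, throughout $\Xi$,

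$$|\Psi_P(\zeta)|\le C\Big(\zeta_1+\zeta_2+\frac{|\zeta_3|+|\zeta_4|}{\zeta_1+\zeta_2}\Big). \tag{4.7}$$

*Step 2: Proof of (3.2).* Write $L_i=\Delta_i+R_i$, where

$$\Delta_i=\rho_i\bar\epsilon_i-U_i,\qquad R_i=n_i^{-1}\sum_jd_{ij}-\rho_i\bar d_i .$$

The linear form $\Delta_i$ is summable, with $E\Delta_i(\lambda)^2=\psi_0(\theta)$, and $R_i$ is diffuse. Multiplying coefficients of like variables gives

$$nE\{L_i(t)^2-\Delta_i(t)^2\}=nE\{(2\Delta_i+R_i)R_i\}=f_1(t)\sigma_U^2+f_2(t)\sigma_V^2,$$

where $f_1,f_2$ have bounded norm and do not depend on the error distributions. Lemma 3 with $P=L_i^2$ now gives (3.2), with

$$\psi_1(\xi)=f_1(\lambda)\sigma_U^2+f_2(\lambda)\sigma_V^2+\Psi_{L_i^2}(\xi).$$

*Step 3: Proof of (3.3).* Take $P(t)=a_i^{-1}\rho_i(t)\tilde\theta_2$. This is a summable quadratic form, and $EP(\lambda)=\psi_0(\theta)$. Since $0\le\hat\sigma_V^2-\tilde\theta_2\le Cn^{-3}$, we have $|\psi_0(\hat\theta)-P(\hat\lambda)|\le Cn^{-3}$. Lemma 3 gives (3.3) with $\psi_2=\Psi_P$.

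By Step 1, both $\psi_1$ and $\psi_2$ have the stated smoothness properties and obey (4.7).

*Step 4: Proof of (3.4).* Put $T=(\tilde\theta,A_U(\hat\lambda),A_V(\hat\lambda))$ and $\tau=(\theta,b_U,b_V)$. Lemmas 1–3 show that

$$ET=\tau+O(n^{-1}),\qquad E|T-\tau|^p=O(n^{-p/2})\quad\text{for each }p\ge1. \tag{4.8}$$

By (2.4)–(2.6), $\hat\xi=\Phi(T)$, where $\Phi$ is composed of maxima and of polynomials with bounded coefficients. This map is Lipschitz on bounded sets and satisfies $|\Phi(y)|\le C(1+|y|^2)$. For large $n$ we have $\Phi(\tau)=\xi$.

Let $\mathcal E=\{|T-\tau|\le\delta\}$, for a small fixed $\delta>0$. Call a random variable $Z$ *tame* if $|Z|\le Cn^C(1+|T|^2)$. For such a variable, taking $p$ large in (4.8) gives

$$E(|Z|;\mathcal E^c)\le C_pn^CE|T-\tau|^p=O(n^{-2}). \tag{4.9}$$

The ridge ensures that $\hat\sigma_V^2\ge cn^{-B_2-1}$. By (4.7), $\max_i|\psi_k(\hat\xi)|$ is therefore tame.

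On $\mathcal E$ we have $|\psi_k(\hat\xi)-\psi_k(\xi)|\le C|T-\tau|$. With (4.8) and (4.9), this proves (3.4) with $\omega_n=n^{-1/2}$.

For regular errors and small $\delta$, every maximum in $\Phi$ is attained by its first argument within distance $\delta$ of $\tau$. Thus $\Phi$ is a polynomial there. Let $g$ be the gradient of $\psi_k\circ\Phi$ at $\tau$. The variable

$$\psi_k(\hat\xi)-\psi_k(\xi)-g'(T-\tau)$$

is tame, and is bounded in absolute value by $C|T-\tau|^2$ on $\mathcal E$. Now (4.8) and (4.9) give (3.4) with $\omega_n=n^{-1}$. $\square$

4.4. *Proof of Theorem 2.* For $\zeta\in\Xi$ with $\zeta_3\ge\zeta_1^2$ and $\zeta_4\ge\zeta_2^2$, let $E_\zeta$ denote expectation when $U\sim D(\zeta_1,\zeta_3)$ and $V\sim D(\zeta_2,\zeta_4)$. Define the nonrandom functions

$$M_i(\zeta)=E_\zeta\{L_i(\hat\lambda)^2\},\qquad J_i(\zeta)=E_\zeta\{M_i(\hat\xi)\}-M_i(\zeta).$$

Neither $L_i(\hat\lambda)$ nor $\hat\xi$ depends on $(\mu,\beta)$, so

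$$\widehat{\mathrm{MSE}}_i=M_i(\hat\xi),\qquad \widehat{\mathrm{bias}}_i=J_i(\hat\xi).$$

By (4.2), both $M_i(\zeta)$ and $E_\zeta|\tilde\theta|$ are at most $C(\zeta_1+\zeta_2)$. As $|\hat\theta|\le C(1+|\tilde\theta|)$, it follows that $|J_i(\zeta)|\le C(1+\zeta_1+\zeta_2)$. The maxima in (3.5) and (3.6) are thus tame, and by (4.9) it suffices to bound them on $\mathcal E$.

For small $\delta$, the values $\zeta$ that $\hat\xi$ can take on $\mathcal E$ are bounded, with $\zeta_1$ and $\zeta_2$ bounded away from zero. For regular errors, $\zeta_3-\zeta_1^2$ and $\zeta_4-\zeta_2^2$ are also bounded away from zero. The corresponding resampling distributions have moment vector $\zeta$ and uniformly bounded supports. Any bound proved under our convention on constants therefore holds under $E_\zeta$, uniformly in these $\zeta$.

Applied to (3.2), this remark gives

$$M_i(\zeta)=\psi_0(\zeta_1,\zeta_2)+n^{-1}\psi_1(\zeta)+O(n^{-2}),$$

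which proves (3.5). Combining (3.5) with (3.2)–(3.4), we obtain

$$E\{M_i(\hat\xi)\}-\mathrm{MSE}_i=n^{-1}\psi_2(\xi)+O(n^{-1}\omega_n), \tag{4.10}$$

again with constants that obey the convention. Applied to (4.10), the same remark gives

$$J_i(\zeta)=n^{-1}\psi_2(\zeta)+O(n^{-1}\omega_n),$$

which proves (3.6). The last assertion of the theorem follows from (3.4)–(3.6) and (4.10). $\square$

4.5. *The two boundary cases.* This section is not used in the proofs above. It shows why the statements in [5] need qualification. We use one further consequence of (4.3): replacing residuals by errors changes each coefficient of $\mathrm{SSE}_1$ and $\mathrm{SSE}_2$ by $O(n^{-1})$.

*Vanishing random effect.* Assume (3.1), except that $\sigma_U=0$. Lemmas 1 and 2 still hold. The coefficient of $V_{i1}V_{i2}$ is $O(n^{-1})$ in $\mathrm{SSE}_2$, and is $-2(a_is_{i1}s_{i2})^{-1}+O(n^{-1})$ in $\mathrm{SSE}_1$. In $\tilde\theta_1$ it is therefore at least $c/n$. By (4.6) and Lemma 1,

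$$E\tilde\theta_1=0,\qquad E\tilde\theta_1^2\ge cn^{-1},\qquad E\tilde\theta_1^4\le Cn^{-2}.$$

Hölder's inequality gives $E\max(\tilde\theta_1,0)=\frac12E|\tilde\theta_1|\ge cn^{-1/2}$. Treating separately the cases $|\tilde\theta-\theta|\le\frac12\sigma_V^2$ and $|\tilde\theta-\theta|>\frac12\sigma_V^2$, we also have

$$|\psi_0(\hat\theta)-\max(\tilde\theta_1,0)|\le C|\tilde\theta-\theta|^2 .$$

Thus $E\psi_0(\hat\theta)\ge cn^{-1/2}$ for large $n$, whereas $\psi_0(\theta)=0$. No bounded $\psi_2$ can satisfy (3.3).

*Two-point random effect.* Let $n_i\equiv2$ and $s_{ij}\equiv1$, let $U=\pm1$ with equal probabilities, and let $V$ be standard normal. Write $\tilde\gamma_U$ for the first argument of the maximum defining $\hat\gamma_U$, and put $G=\hat\sigma_U^4-\tilde\gamma_U$. Then $\hat\gamma_U=\tilde\gamma_U+\max(G,0)$. Let $\kappa(\theta)$ be the coefficient of $\gamma_U$ in $\psi_1$.

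The argument for regular errors in Step 4 applies with $\tilde\gamma_U$ in place of $\hat\gamma_U$. Both $G$ and $\kappa(\hat\theta)-\kappa(\theta)$ are $O(|T-\tau|)$ on $\mathcal E$, and their product is tame. Hence

$$E\psi_1(\hat\xi)-\psi_1(\xi)=\kappa(\theta)\,E\max(G,0)+O(n^{-1}). \tag{4.11}$$

To find $\kappa(\theta)$, note that the coefficient of each $U_k^2$ is $n^{-1}+O(n^{-2})$ in $\tilde\theta_1$ and zero in $\tilde\theta_2$. Up to functions of norm $O(n^{-1})$, the coefficients of the $U_k^2$ in $L_i^2$ sum to $(1-\rho_i)^2$, and $EL_i(t)^2=\frac13+\frac32\{\rho_i(t)-\frac23\}^2$. At $\theta=(1,1)$ we have $\rho_i=\frac23$ and $\partial\rho_i/\partial\sigma_U^2=\frac29$. So (4.4) and (4.6) give

$$\kappa(\theta)=-2\cdot\tfrac13\cdot\tfrac29+\tfrac32\big(\tfrac29\big)^2+O(n^{-1})=-\tfrac2{27}+O(n^{-1}).$$

The fitted regression coefficients are root-$n$ consistent, by Lemmas 1–3, and the errors are symmetric. Replacing residuals by errors in (4.3) therefore changes $T$ by $O_p(n^{-1})$. Linearizing in $T$ gives

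$$G=n^{-1}\sum_ih(U_i,V_{i1},V_{i2})+O_p(n^{-1}),$$

where $h$ is a fixed polynomial with mean zero. The monomial $V_{i1}^3V_{i2}$ arises only from $A_V/2$ and has coefficient $-2$, so $h$ has positive variance. By the central limit theorem and Fatou's lemma, $\liminf n^{1/2}E\max(G,0)>0$. In view of (3.4), the difference in (4.11) has exact order $n^{-1/2}$.

Finally, (3.2) and (3.5) give

$$E(\widehat{\mathrm{MSE}}_i)-\mathrm{MSE}_i-\{E\psi_0(\hat\theta)-\psi_0(\theta)\}=n^{-1}\{E\psi_1(\hat\xi)-\psi_1(\xi)\}+O(n^{-2}).$$

The left-hand side therefore has exact order $n^{-3/2}$. It does not involve $\psi_1$, and it would be $O(n^{-2})$ if formulae (4.2), (4.4) and (4.5) of [5] held for any choice of that function.
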